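# HOW MUCH CAN OFFLINE RL STITCH IN CONTINUOUS CONTROL? A CAPACITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The appeal of offline reinforcement learning is stitching: good pieces of mediocre trajectories can be assembled into behavior better than any trajectory in the data. In continuous control, the assembled behavior may be unstable. We determine exactly how much stitching can be guaranteed when the behavior policy is known and stability is assumed only of the process that generated the data. Let $\chi$ be the exponential rate at which failures of this process to forget its past become rare. Let $I(v)$ be the rate at which streaks of average reward $v$ become rare. Under a standard large-deviations condition, we prove that average reward $v$ can be guaranteed from subexponentially many trajectories if and only if $I(v)\le\chi$. A model-free algorithm approaches this capacity by replaying the best of $n$ logged noise chunks in each time slot. Its critical chunk length is $(\log n)/\chi$. The converse applies to every algorithm, even with smooth deterministic dynamics, exact states, and a stable noise-injected expert of constant concentrability. For experts with action density ratio at most $e^\kappa$, we obtain a sharp threshold: sample complexity is polynomial in the accuracy if $\kappa<\chi$, and exponential in the horizon if $\kappa>\chi$.

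## 1 INTRODUCTION

A robot running a mediocre stochastic policy produces a log in which no trajectory is good throughout, although many short stretches are. Offline RL promises to join those stretches. In finite MDPs it can do so whenever the state-action distribution of a good policy has bounded density with respect to the data (Rashidinejad et al., 2021). In continuous control, two stretches rarely meet exactly, and the mismatch can grow exponentially.

Anonymous (2026) asked which properties of the data make offline RL feasible in this setting. They proved regret bounds polynomial in the horizon under open-loop stability, or under a controllability condition with exploratory data. These bounds contain the Wasserstein distance from the data to the expert as an additive term, so they leave open how far a learner can improve on its data. Their lower bound covers every dataset, but only particular planners. The lower bound of Simchowitz et al. (2025) covers every algorithm, but only data without exploration. We therefore ask:

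> *Given suboptimal data from a stable behavior policy, what is the highest performance that any offline algorithm can guarantee?*

**The problem of rare instabilities.** A controller that usually damps errors may amplify them along an unusual sequence of actions. Such sequences can be too rare to appear in the log. However, the purpose of stitching is to produce an unusual sequence, namely one that keeps earning high reward.

**Conceptual Contribution: Coverage as a Comparison of Exponents.** We show that a reward level is attainable exactly when, on an exponential scale, streaks at that level are at least as common as the permitted failures of stability. The stability of the data is thus a budget for departing from the data, measured in nats per step.

### 1.1 Contributions

- **A capacity theorem.** We give an exact formula for the best asymptotically guaranteed average reward (Theorem 3.2).
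- **A lower bound for all algorithms.** Exploration, bounded concentrability and a stable expert together do not prevent exponential sample complexity (Theorem 2.4).
- **An optimal model-free algorithm.** Chunk stitching approaches capacity in any dimension, without fitting a function. Chunks below the critical length can reduce its average reward to zero (Theorem 4.1 and Proposition 4.2).
- **A sharp threshold.** Below the budget, one-step model error gives regret linear in the horizon. We assume neither controllability, open-loop stability, nor stability of the expert (Theorem 4.3 and Corollary 4.4).

## 2 PRELIMINARIES

States and actions are Euclidean. Starting from $s_1\sim d_1$, the state evolves as $s_{h+1}=f_h(s_h,a_h)$, with rewards $r_h=\mathrm R(s_h,a_h)\in[0,1]$. All maps are measurable, and further regularity is stated when needed. The return of a policy is $J_H(\pi)=\mathbb E_\pi\sum_{h\le H}r_h$.

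**Offline RL setting.** The behavior policy plays $a_h=\pi_b(s_h,z_h)$, where the *seeds* $z_h$ are i.i.d. with law $P$ and independent of $s_1$. An example is noise injection, $\pi_b(s,z)=\pi_0(s)+\sigma z$. A *system* is a tuple $(f,\mathrm R,d_1,\pi_b,P)$. The learner knows everything except $f$. It receives $n$ independent behavior trajectories with exact states, actions, seeds and rewards. It may return any randomized, history-dependent policy.

The *concentrability* of $\pi$ is the supremum, over steps and state-action pairs, of the density of its state-action law with respect to that of $\pi_b$. Its *action ratio* is the supremum of $d\pi/d\pi_b$. A deterministic policy is *exponentially incrementally input-to-state stable* (EISS) if, for some $C$ and $\rho<1$, rollouts with additive action perturbations $\delta_j,\delta'_j$ satisfy
$$\|s_h-s_h'\|\le C\rho^{h-1}\|s_1-s_1'\|+C\sum_{j<h}\rho^{h-1-j}\|\delta_j-\delta_j'\|.$$

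### 2.1 Stability of the Data

**Definition 2.1 (Forgetting).** Given $1\le j\le h\le H$, run the behavior policy twice. Use independent initial states and seeds through step $h-j$, and common seeds at steps $h-j+1,\dots,h$. The system *forgets at exponent $\chi>0$*, with constants $C\ge1$ and $\rho\in(0,1)$, if for all such $j,h$,
$$\mathbb P\big(|r_h-r_h'|>C\rho^j\big)\le Ce^{-\chi j}.$$

This condition involves only trajectories distributed as the data. By Markov's inequality, the mean contraction $\mathbb E|r_h-r'_h|^p\le Ce^{-\gamma j}$ implies it for every $\chi<\gamma$.

A time-invariant system is *uniformly contracting* if it has a set $\mathcal S_0$, invariant under the behavior policy and with $d_1(\mathcal S_0)=1$, such that $|r_j-r'_j|\le C\rho^j$ for any two starts in $\mathcal S_0$ and any common seeds. Such a system forgets at every exponent. The noise-injected EISS expert of Anonymous (2026) is an example, provided its initial states are bounded.

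### 2.2 Streaks and Look-Alike Systems

We describe the statistics of the log through a reference system.

**Assumption 2.2.** The reference system $\mathsf B$ is time-invariant and forgets at exponent $\chi$ with constants $(C,\rho)$, for every $H$. It has a behavior-invariant set $\mathcal S_0$ with $d_1(\mathcal S_0)=1$ such that, for each $\lambda\in\mathbb R$,
$$\frac1j\log\mathbb E\Big[e^{\lambda(r_1+\dots+r_j)}\,\Big|\,s_1=s\Big]\longrightarrow\Lambda(\lambda)\quad\text{uniformly in }s\in\mathcal S_0,$$
and $\Lambda$ is differentiable.

This is a uniform version of the Gärtner–Ellis hypothesis. Every uniformly contracting system satisfies it (Lemma B.1). Define
$$I(v)=\sup_{\lambda\ge0}\{\lambda v-\Lambda(\lambda)\},\qquad v(\theta)=\inf_{\lambda>0}\frac{\Lambda(\lambda)+\theta}{\lambda},\qquad v(\infty)=\sup_{\theta>0}v(\theta).$$
Then $v\le v(\theta)$ if and only if $I(v)\le\theta$. The behavior policy has long-run average reward $\Lambda'(0)$, and $I(v)$ is the exponential rate at which streaks averaging $v$ become rare.

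A log of $n$ trajectories is unlikely to contain an event of probability much less than $1/n$. The learner must therefore allow for systems that differ from $\mathsf B$ on such events.

**Definition 2.3 (Look-alikes).** The class $\mathcal M_{n,H}$ consists of the systems $\mathsf M$, of any dimension, with two properties.

1. $\mathsf M$ forgets at exponent $\chi$ with constants $(2C,\rho)$.
2. There are law-preserving maps from the initial state of $\mathsf M$ to that of $\mathsf B$, and from a seed of $\mathsf M$ to a seed of $\mathsf B$. Under these maps, the two behavior reward sequences coincide with probability at least $1-n^{-2}$.

### 2.3 Concentrability and a Stable Expert are Insufficient

**Theorem 2.4.** *Let $\mathsf B$ satisfy Assumption 2.2 with $v(\chi)<1$. Fix $q\in(0,1)$, $\delta>0$ and an integer $k\ge1$. There is $c>0$ such that the following holds whenever $H\ge1/c$ and $2\le n\le e^{cH}$. Adding two state coordinates and one action coordinate to $\mathsf B$ yields a family in $\mathcal M_{n,H}$ with these properties.*

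*(a) Every algorithm has, on some member,*
$$\tfrac1H\,\mathbb EJ_H(\hat\pi)\le1-(1-q)^2\big(1-v(\chi)\big)+\delta .$$

*(b) If the dynamics and reward of $\mathsf B$ have bounded derivatives of orders $1,\dots,k$, so do those of all members, with bounds independent of $n,H$.*

*(c) On each member, every policy of $\mathsf B$ has a lift with the same return. The lift's new action is a deterministic value $u_h$ plus uniform noise on $[-q/2,q/2]$, modulo 1. Lifting multiplies concentrability by at most $q^{-3}$, and the action ratio by at most $q^{-1}$.*

*(d) Suppose that $\mathrm R$ is Lipschitz and that $\pi$ is Lipschitz and EISS on $\mathsf B$. Then $(\pi,u_h)$ satisfies the EISS inequality, with constants independent of $n,H$, for all initial states and all perturbations whose new coordinate has magnitude at most $q/2$.*

*Proof Sketch.* We add a motor that overheats. Its temperature is multiplied at each step by a factor that increases with the reward, so sustained reward above $v(\chi)$ eventually shuts the system down. Under the behavior policy this is rare enough to respect Definition 2.1. The expert cools the motor by choosing the new action near a secret value $u_h$. Logged temperatures are tiny, and a smooth random change of coordinates conceals them and hence the secrets. Section C gives the proof. □

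**Key Takeaways**

- The obstruction can be attached to any reference system with $v(\chi)<1$.
- It persists when a stable expert is covered at every step, including under action noise.

## 3 A LARGE-DEVIATIONS DEFINITION OF COVERAGE

**Definition 3.1.** The data *cover the reward level $v$* if $I(v)\le\chi$.

All asymptotic statements refer to the regime
$$H\to\infty,\qquad\log\log H=o(\log n),\qquad\log n=o(H),\tag{1}$$
which includes $n=\lceil H^a\rceil$ for every $a>0$.

**Theorem 3.2 (Capacity).** *Under Assumption 2.2 and in regime (1),*
$$\lim\ \sup_{\mathrm{algorithms}}\ \inf_{\mathsf M\in\mathcal M_{n,H}}\ \frac{\mathbb EJ_H(\hat\pi)}H\;=\;v(\chi)\;=\;\inf_{\lambda>0}\frac{\Lambda(\lambda)+\chi}{\lambda}.$$
*Thus a reward level can be asymptotically guaranteed if and only if it is covered.*

The limit is the same throughout (1), so no subexponential amount of additional data raises it. If $\Lambda''(0)$ exists and is positive, the gain over the behavior policy is asymptotic to $\sqrt{2\chi\Lambda''(0)}$ as $\chi\to0$. Useful data must therefore both vary in reward and forget reliably.

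### 3.1 An Intuitive Calculation

Suppose a policy reweights each seed by a factor of at most $e^\theta$. Any event determined by $j$ consecutive seeds becomes at most $e^{\theta j}$ times more likely. In particular, a failure to forget over those steps has probability at most
$$e^{\theta j}\cdot Ce^{-\chi j}.$$
For $\theta<\chi$ this is summable in $j$, so the reward still depends essentially on a short window of seeds. Short windows can be learned from the log. Spending $\theta$ nats per step on selecting good windows yields average reward $v(\theta)$.

## 4 MAIN RESULTS

### 4.1 Algorithm: Chunk Stitching

Given $\theta>0$, set $\ell=\lceil(\log n)/\theta\rceil$.

1. Divide the horizon into $\lfloor H/\ell\rfloor$ consecutive slots of length $\ell$.
2. In each slot, select the logged trajectory with the largest total reward in that slot.
3. Concatenate the selected seeds into $\hat z$, using fresh seeds for leftover steps.
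4. Deploy $a_h=\pi_b(s_h,\hat z_h)$.

The algorithm takes $O(nH)$ arithmetic operations and ignores the logged states. Seeds are played open loop, while the behavior policy supplies feedback.

### 4.2 The Critical Chunk Length

**Theorem 4.1.** *Let Assumption 2.2 hold, with $0<\theta<\chi$ and $v(\theta)<v(\infty)$. In regime (1), chunk stitching satisfies $\mathbb EJ_H(\hat\pi)/H\to v(\theta)$, uniformly over $\mathcal M_{n,H}$.*

The calculation in Section 3.1 does not apply directly. Selecting the best of $n$ chunks could inflate the probability of a short window by a factor of $n$. The proof shows that selection by total reward spreads this cost evenly over the chunk.

**Proposition 4.2.** *Let $\mathsf B$ be uniformly contracting, with $\theta>\chi$ and $v(\theta)<v(\infty)$. In regime (1), there are systems in $\mathcal M_{n,H}$ on which chunk stitching satisfies $\mathbb EJ_H(\hat\pi)/H\to0$.*

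Shorter chunks allow more selection, and so improve performance until their length reaches $(\log n)/\chi$. Below that length, the guarantee collapses. Section D proves both results and Theorem 3.2.

### 4.3 Polynomial Regret for General Systems

We now drop Assumption 2.2 and allow any time-varying system that forgets.

A *seed policy* plays $\pi_b(s_h,z_h)$, drawing $z_h$ with a density $w_h$ relative to $P$ that may depend on $(s_1,z_1,\dots,z_{h-1})$. Every policy whose action laws are absolutely continuous with respect to $\pi_b$ has this form, with $w_h=(d\pi/d\pi_b)(a_h)$. Fix $0<\theta<\chi$ and $\Gamma\ge1$, and define
$$E_h=\Big\{\prod_{t=h-j+1}^hw_t\le\Gamma e^{\theta j}\ \text{ for all }1\le j\le h\Big\},\qquad U(\pi)=\sum_{h\le H}\mathbb P_\pi(E_h^c).$$
Thus $U(\pi)$ is the expected number of steps at which $\pi$ has overspent its budget.

Let $\hat f$ be any fitted model with $\mathbb E\|(\hat f_h-f_h)(s_h,a_h)\|\le\epsilon<1$ for all $h$. The expectation is over the fit and a fresh behavior trajectory. Assume that $s\mapsto\hat f_h(s,\pi_b(s,z))$ and $s\mapsto\mathrm R(s,\pi_b(s,z))$ are $L$-Lipschitz for every $z$, where $L\ge2$. The model may be unstable. Set
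$$\beta=\min\{\log(1/\rho),\chi-\theta\},\qquad\alpha=\frac{\beta}{\beta+\theta+\log L},\qquad m=\Big\lceil\frac{\log(1/\epsilon)}{\beta+\theta+\log L}\Big\rceil.$$

Take one logged trajectory that was held out from the fit. For $h>m$, start the model at that trajectory's state at step $h-m+1$, and run $\pi_b$ with seeds $z_{h-m+1},\dots,z_h$. Call the predicted reward at step $h$ $\hat g_h(z)$. Among seed policies whose densities do not depend on $s_1$, let $\hat\pi$ maximize
$$\hat J(\pi)=\sum_{h>m}\mathbb E_\pi\big[\hat g_h\mathbf 1_{E_h}\big]$$
to within 1. This objective requires no access to $f$.

**Theorem 4.3.** *Suppose the system forgets at exponent $\chi$ with constants $(C,\rho)$. For every seed policy $\pi$,*
$$J_H(\pi)-\mathbb EJ_H(\hat\pi)\le U(\pi)+C'\,\Gamma H\epsilon^\alpha+m+1,$$
*where $C'$ depends only on $C,\rho,\chi,\theta,L$.*

**Corollary 4.4 (Sharp threshold).** *Fix $\chi,\kappa>0$. Consider systems that forget at exponent $\chi$, with fixed dimensions, forgetting constants, bounds on the logged states and actions, and Lipschitz constants for $f_h$, $\mathrm R$ and $\pi_b(\cdot,z)$. Let the expert have action ratio at most $e^\kappa$.*

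*(a) If $\kappa<\chi$, an algorithm has expected regret $O(Hn^{-a}+\log n)$ against the expert, for some $a>0$ independent of $H$.*

*(b) If $\kappa>\chi$, there is such a class, with two state and two action coordinates, on which every algorithm has worst-case expected regret at least $cH$ whenever $H\ge1/c$ and $2\le n\le e^{cH}$. The dynamics have any prescribed number of bounded derivatives. The expert is optimal, has concentrability at most $e^{3\kappa}$, and is a noise-injected stable policy in the sense of Theorem 2.4(c,d).*

Section E contains the proofs.

**Key Findings**

- Behavior regularization transfers stability from the data to the learned policy.
- The permissible deviation is $\chi$ nats per step, and this constant cannot be increased.

## 5 DISCUSSION

Two exponents of the data-generating process determine how much stitching can be guaranteed, and a simple chunking rule approaches this limit.

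The results require access to the behavior policy and its seeds, as when a learned policy logs its own rollouts. The exponent $\chi$ is prior knowledge, since a finite log cannot certify the absence of rare instabilities. Capacity is a minimax quantity, so further structure such as controllability can allow a learner to exceed it. We do not claim that $\alpha$ is optimal or that the planner of Section 4.3 is efficient. Extending the capacity theorem to unknown behavior policies remains open.

## A RELATED WORK

**Continuous control.** Our starting point is Anonymous (2026). Their upper bounds allow unknown behavior policies and deterministic experts, and are linear in model error, so Theorem 4.3 does not subsume them. An unexcited unstable coordinate drives both their lower bound and ours. Simchowitz et al. (2025) also combine such a coordinate with nonparametric uncertainty. Zhang et al. (2025) show that noise injection makes imitation tractable without controllability. Theorem 2.4 shows that merely covering a noise-injected stable expert does not do the same for offline RL.

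**Off-policy learning.** The closest statistical work is Hu & Wager (2023). They obtain minimax polynomial evaluation rates in POMDPs by truncating importance weights in time. They assume that both the behavior and target policies mix, and their rates are polynomial for every action ratio. Mehrabi & Wager (2024) study MDPs under mixing and weak overlap. Our threshold arises because forgetting is assumed only of the behavior policy.

Foster et al. (2022) and Jia et al. (2024) prove lower bounds by concealing latent structure in large state spaces. Our masks are a smooth, deterministic, low-dimensional version of that idea. Liu et al. (2026) and Jajoo (2026) give further lower bounds, for value-function approximation and for history-dependent logging respectively.

**Tools.** Definition 2.1 is a tail version of the contraction conditions of Diaconis & Freedman (1999) and Wu (2005), and telescoping over coupled pasts is standard in that literature. The function $v$ is a long-run entropic value-at-risk (Ahmadi-Javid, 2012). The underlying duality is familiar in robust control (Dupuis et al., 2000). Yang et al. (2024) relate best-of-$n$ selection to exponential tilting for memoryless sources. The event $E_h$ bounds the CUSUM statistic of Page (1954), and $U$ is a windowed analogue of the coverage profile of Chen et al. (2025).

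Short model rollouts from logged states follow Janner et al. (2019). Wagenmaker et al. (2025) steer a fixed policy through its seeds. Li et al. (2025) and Gireesh et al. (2026) study action chunking with learned critics.

## B PRELIMINARIES

**Lemma B.1.** *Every uniformly contracting system satisfies Assumption 2.2, for every $\chi$.*

*Proof.* Forgetting is immediate. Under common seeds, changing the start within $\mathcal S_0$ changes any total reward by at most $D=C/(1-\rho)$. Fix $s_0\in\mathcal S_0$. For an interval $\mathcal I$ of steps, let $G_{\mathcal I}$ be the total reward obtained from $s_0$ using the seeds in $\mathcal I$. For adjacent intervals,
$$|G_{\mathcal I\cup\mathcal I'}-G_{\mathcal I}-G_{\mathcal I'}|\le D.\tag{2}$$
Hence $Z_j(\lambda)=\mathbb Ee^{\lambda G_{[1,j]}}$ satisfies $|\log Z_{i+j}-\log Z_i-\log Z_j|\le|\lambda|D$. Fekete's lemma gives a convex limit $\Lambda$ with
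$$|\log Z_j(\lambda)-j\Lambda(\lambda)|\le|\lambda|D.\tag{3}$$
Uniform convergence over $\mathcal S_0$ follows.

For differentiability, fix $\bar\lambda>0$, $|\lambda|\le\bar\lambda$ and a power of two $N$. Let $Q$ have density $e^{\lambda G_{[1,N]}}/Z_N$ relative to $P^{\otimes N}$. Across any cut of $[1,N]$, (2) shows that this density is within a factor $e^{2\bar\lambda D}$ of a product probability density. So $Q$ dominates $c=e^{-6\bar\lambda D}$ times the product of its two marginals.

If $X,X'$ depend on seeds on opposite sides of a cut, it follows that $\operatorname{Var}_Q(X-X')\ge c(\operatorname{Var}_QX+\operatorname{Var}_QX')$. By the parallelogram identity,
$$\operatorname{Var}_Q(X+X')\le(2-c)(\operatorname{Var}_QX+\operatorname{Var}_QX').$$
Let $\sigma_i$ be the largest standard deviation of $G_{\mathcal I}$ under $Q$ over intervals of length $2^i$. Then $\sigma_0\le1$ and $\sigma_{i+1}\le\sqrt{4-2c}\,\sigma_i+D$. Write $\sqrt{4-2c}=2^{1-c'}$, where $0<c'\le1/2$. Iterating gives
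$$(\log Z_N)''(\lambda)=\operatorname{Var}_QG_{[1,N]}=O(N^{2-2c'}),$$
uniformly in $|\lambda|\le\bar\lambda$. By (3), whenever $\lambda\pm u\in[-\bar\lambda,\bar\lambda]$,
$$0\le\Lambda(\lambda+u)+\Lambda(\lambda-u)-2\Lambda(\lambda)=O(N^{-1}+u^2N^{1-2c'}).$$
Taking $N\asymp u^{-1/(1-c')}$ makes this $o(u)$ as $u\downarrow0$. The one-sided derivatives of $\Lambda$ therefore agree. □

**Lemma B.2.** *The function $v$ is concave, nondecreasing and continuous on $(0,\infty)$, with $v(0+)=\Lambda'(0)$. If $v(\theta)<v(\infty)$, some $\lambda>0$ satisfies*
$$v(\theta)=\Lambda'(\lambda)>\Lambda'(0),\qquad\theta=\lambda v(\theta)-\Lambda(\lambda).\tag{4}$$

*Proof.* The function $v$ is a finite infimum of increasing affine functions, and $\inf_{\lambda>0}\Lambda(\lambda)/\lambda=\Lambda'(0)$. This gives the first claim.

The function $\phi(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ is continuous and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. The derivative of $(\Lambda(\lambda)+\theta)/\lambda$ is $(\phi(\lambda)-\theta)/\lambda^2$. If $\phi\le\theta$ everywhere, then $v(\theta)=\lim_{\lambda\to\infty}\Lambda(\lambda)/\lambda\ge v(\infty)$, a contradiction. So $\phi(\lambda)=\theta$ for some $\lambda>0$, which attains the infimum. Finally, $\Lambda'(\lambda)=\Lambda'(0)$ would force $\phi(\lambda)=0$. □

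**Hybrid rewards.** Fix $h$ and a seed sequence $z$. For each $1\le j\le h$, take an independent auxiliary behavior run through step $h-j$, and continue it with $z_{h-j+1},\dots,z_h$. Let $X_h^j(z)$ be its reward at step $h$. For $j=h$, use the initial state of deployment, so that $X_h^h(z)$ is the deployed reward.

Suppose the seeds $z_{h-j},\dots,z_h$ are i.i.d. with law $P$ and independent of these runs. Then $(X_h^j,X_h^{j+1})$ is exactly the pair in Definition 2.1. For forgetting constants $(C,\rho)$ and $j<h$, we obtain
$$\mathbb P\big(|X_h^{j+1}-X_h^j|>C\rho^j\big)\le Ce^{-\chi j}.\tag{5}$$

## C WHEN OFFLINE RL FAILS

We prove Theorem 2.4 with $17\delta$ in place of $\delta$, which suffices. Take $\delta$ small enough that $\bar v=v(\chi)+\delta<1$ and $q'=q+\delta<1$. Write $r_h$ for the reward of $\mathsf B$.

**Step 1: Streaks above capacity are rare.** Choose $\lambda_0>0$ with $\Lambda(\lambda_0)+\chi<\lambda_0\bar v$. Let $S$ be the sum of $r_h-\bar v$ over any $m\ge0$ consecutive behavior steps. By Assumption 2.2, there is a constant $A\ge1$ with $\mathbb Ee^{\lambda_0S}\le Ae^{-\chi m}$. Setting $t=\lambda_0^{-1}\log(2Ae^{2\chi}Hn^2/\delta)$ gives
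$$\mathbb P(S>t)\le\frac{\delta\,e^{-\chi(m+2)}}{2Hn^2}.\tag{6}$$

**Step 2: Construction.** Set
$$g=\frac{\log2}\delta,\qquad N=\Big\lceil\frac{4Hn^2}\delta\Big\rceil,\qquad\tau=\frac{N^{-k}}8,\qquad\eta=\frac{\delta\tau e^{-gt}}{nH}.$$
Note that $\log(1/\eta)=O(\log(nH))$. Fix the following smooth functions, all with bounded derivatives.

- $K:\mathbb R\to[0,1]$ is 1-periodic, equals 1 on $[-q/2,q/2]$, and is nonzero on at most a fraction $q'$ of each period.
- $\psi:\mathbb R\to[0,1]$ equals 1 on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$.
- $\mathrm{sat}$ is bounded, nondecreasing and 1-Lipschitz, and equals the identity on $[-e^g,e^g]$.
- $\varphi\ge0$ is supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\varphi(x-i)=1$.

A member of the family is specified by keys $u_h\in[0,1)$ and coefficients $\xi_{h,i}\in[-1,1]$. Draw all of these independently and uniformly. Define the masks
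$$m_h(x)=\tau\sum_{i\in\mathbb Z}\xi_{h,\,i\bmod N}\,\varphi(Nx-i),\qquad 2\le h\le H+1.$$
They satisfy $|m_h|\le1/8$, and their first $k$ derivatives are bounded independently of $N$.

The state is $(s,x,Y)$, with $x_1=Y_1=0$, and the action is $(a,b)$. The coordinate $s$ evolves as in $\mathsf B$. Let $K_h=K(b_h-u_h)$, and for $h\ge2$ define the temperature $y_h=Y_h-m_h(x_h)$. The new coordinates evolve by $x_{h+1}=b_h$ and $Y_{h+1}=y_{h+1}+m_{h+1}(b_h)$, where
$$y_2=\eta(1-K_1),\qquad y_{h+1}=\tfrac12\exp\!\big(g[r_h-\bar v-(1-\bar v)K_h]\big)\,\mathrm{sat}(y_h)\quad(h\ge2).\tag{7}$$
The reward is $\tilde r_h=r_h\psi(Y_h)$. The behavior policy chooses $a_h$ as in $\mathsf B$, and takes $b_h$ to be an independent uniform seed in $[0,1)$. Only the dynamics differ between members. Property (b) follows from the chain rule.

**Step 3: Every member is a look-alike.** By (7), $0\le y_h\le\eta\exp\big(g\sum_{j=2}^{h-1}(r_j-\bar v)\big)$. Under the behavior policy, (6) therefore gives
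$$\mathbb P\Big(y_h>\frac{\delta\tau}{nH}\Big)\le\frac{\delta\,e^{-\chi h}}{2Hn^2}.\tag{8}$$
Outside this event, $|Y_h|\le1/4$ and $\tilde r_h=r_h$. A union bound over $h$ verifies the second condition of Definition 2.3. Applying (8) to both runs in Definition 2.1 adds at most $e^{-\chi j}$ to the failure probability of $\mathsf B$. This verifies the first condition.

**Step 4: The expert.** The lift in (c) has $K_h=1$ at every step. Hence $y_h=0$ throughout and $\tilde r_h=r_h$. The density of its new action is $q^{-1}$.

Under the behavior policy, condition on $b_1,b_{h-1},b_h$ lying within $q/2$ of their keys, modulo 1 (only $b_1$ when $h=1$). This event has probability at least $q^3$ and is independent of the coordinates of $\mathsf B$. Given the event, $(x_h,Y_h,b_h)$ has the same law as under the lift. This proves (c).

Under the perturbations in (d), we still have $K_h=1$. The multiplier in (7) is then $\frac12e^{g(r_h-1)}\le\frac12$. Differences between two rollouts satisfy $\Delta x_{h+1}=\Delta b_h$ and
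$$|\Delta Y_{h+1}|\le\tfrac12|\Delta Y_h|+O\big(\|\Delta s_h\|+\|\Delta a_h\|+|\Delta x_h|+|\Delta b_h|\big).$$
Unrolling this inequality and using EISS on $\mathsf B$ proves (d).

**Step 5: The keys stay hidden.** Fix $h\le H$. Let $V_h$ consist of the log, the learner's randomness, the deployment initial state, the keys $u_1,\dots,u_{h-1}$, and the entire masks $m_2,\dots,m_h$. The deployed actions through step $h$ are functions of $V_h$.

Obtain $V_h^\circ$ by replacing each logged $Y_j$ with $m_j(b_{j-1})$ for $j>h$, and recomputing the logged rewards. Then $V_h^\circ$ is independent of $u_h$. We claim that
$$\mathrm{TV}\big((V_h,u_h),(V_h^\circ,u_h)\big)\le3\delta.\tag{9}$$

Except with probability $2Hn^2/N\le\delta$, the logged values of $b$ at each step are pairwise at least $2/N$ apart, modulo 1. Except with probability $\delta$, all logged temperatures are at most $\delta\tau/(nH)$, by (8). Neither event depends on the masks, nor do the logged temperatures.

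Condition on everything except the masks $m_j$ with $j>h$, and suppose both good events hold. At any point, at most two translates of $\varphi$ are nonzero. So each logged $Y_j$ with $j>h$ contains a coefficient of weight at least $\tau/2$. By separation, that coefficient appears in no other logged $Y$. Condition also on all the remaining coefficients.

These values of $Y$ are now independent and uniform on intervals of length at least $\tau$. Removing the temperatures shifts each by at most $\delta\tau/(nH)$. There are at most $nH$ values, so the total variation distance is at most $\delta$. This proves (9).

An action independent of $u_h$ has $K_h=0$ with probability at least $1-q'$. Applying (9) twice shows that every event $\mathcal A$ determined by $V_h$ satisfies
$$\mathbb P(\mathcal A,\ K_h=0)\ge(1-q')\,\mathbb P(\mathcal A)-6\delta.$$
Apply this first at $h=1$ to the sure event, and then at $h\ge2$ to $\mathcal A=\{K_1=0\}$. We obtain
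$$\mathbb E[\mathbf 1_{\mathcal A}(1-K_h)]\ge(1-q)^2-14\delta\qquad(h\ge2).\tag{10}$$

**Step 6: The temperature limits the reward.** On $\mathcal A$, we have $y_2=\eta$, and all later temperatures are positive. Set
$$\Phi_h=\min\{\log y_h,g\},\qquad D_h=g[\tilde r_h-\bar v-(1-\bar v)K_h-\delta].$$
Since $r_h\ge\tilde r_h$ and $\mathrm{sat}(y_h)\ge e^{\Phi_h}$, equation (7) gives $\log y_{h+1}\ge\Phi_h+D_h$.

We also have $\Phi_h+D_h\le g$. Indeed, if $y_h<1$, then $\Phi_h<0$ and $D_h\le g$. If $y_h\ge1$, then $Y_h\ge7/8$, so $\tilde r_h=0$ and $D_h\le0$.

Thus $\Phi_{h+1}\ge\Phi_h+D_h$, and $\sum_{h=2}^HD_h\le g+\log(1/\eta)$ on $\mathcal A$. Rearranging gives, for every deployed trajectory,
$$\sum_{h=2}^H(1-\tilde r_h)\ge(1-\bar v)\,\mathbf 1_{\mathcal A}\sum_{h=2}^H(1-K_h)-\delta H-1-\frac{\log(1/\eta)}g.$$
Taking expectations and using (10),
$$H-\mathbb EJ_H(\hat\pi)\ge H\big[(1-q)^2(1-v(\chi))-16\delta\big]-O(\log(nH)).$$
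For small enough $c$, the last term is at most $\delta H$. The bound holds on average over the family, and hence for some member. This proves (a). □

## D EXTENDED PROOFS FOR SECTIONS 3 AND 4.2

### D.1 Proof of Theorem 4.1

Write $v=v(\theta)$ and take $\lambda$ from (4). The function
$$\gamma(p)=(1-1/p)\chi+\Lambda(\lambda)-\Lambda(p\lambda)/p$$
has $\gamma(1)=0$ and $\gamma'(1)=\chi-\theta>0$. Fix $p>1$ with $\gamma=\gamma(p)>0$. Then fix any $\delta\in(0,1)$ with
$$(\lambda+2)(\delta+2\sqrt\delta)\le\gamma/2.\tag{11}$$

Attach a run of $\mathsf B$ to each logged trajectory through Definition 2.3. With probability at least $1-1/n$, all logged rewards equal those of the attached runs. We may therefore analyze the selection made using the rewards of $\mathsf B$. All estimates below are uniform in $\mathsf M$.

**Step 1: Every slot contains a good chunk.** Let $\mathcal G$ be the event that every winner has $\mathsf B$-reward at least $(v-\delta)\ell$ in its slot.

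We use the Gärtner–Ellis lower bound (Dembo & Zeitouni, 1998, Theorem 2.3.6). If $\ell^{-1}\log\mathbb Ee^{\mu G_\ell}\to\Lambda(\mu)$ for all real $\mu$, with $\Lambda$ finite and differentiable, then every open set $O$ satisfies
$$\liminf\ell^{-1}\log\mathbb P(G_\ell/\ell\in O)\ge-\inf_O\Lambda^*,$$
where $\Lambda^*$ is the Legendre transform. By Assumption 2.2, this applies to the slot reward under any sequence of starting laws on $\mathcal S_0$. It therefore holds uniformly over slots.

Choose $\lambda'\in(0,\lambda)$ with $v-\delta<\Lambda'(\lambda')<v$. Then
$$\Lambda^*(\Lambda'(\lambda'))=\lambda'\Lambda'(\lambda')-\Lambda(\lambda')<\lambda'v-\Lambda(\lambda')\le\theta.$$
So for some $c>0$ and all large $\ell$, a given trajectory exceeds $(v-\delta)\ell$ in a given slot with probability at least $e^{-(\theta-c)\ell}$. Since $n\ge e^{\theta(\ell-1)}$, regime (1) gives
$$\mathbb P(\mathcal G^c)\le H\exp(-e^{c\ell-\theta})\to0.$$
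This step does not use $\theta<\chi$.

**Step 2: Selection keeps rare windows rare.** Let $\mathcal F_t$ be generated by the logged initial states and the logged seeds through step $t$. Let $\omega$ denote auxiliary randomness independent of the log.

Consider a window $(h-j,h]$ inside the complete slots. It meets $m\le j/\ell+2$ slots. A tuple $\iota\in[n]^m$ specifies one trajectory for each of them. Let $\iota^\star$ be the tuple of winners.

**Lemma D.1.** *For each $\iota$, let $S_\iota$ be an event determined by $\mathcal F_h$ and $\omega$. Let $C_1\ge1$, and suppose that one of the following holds.*

*(i) $\mathbb P(S_\iota\mid\mathcal F_{h-j})\le C_1e^{-\chi j}$ for every $\iota$.*

*(ii) The window begins at the start of a slot, and $\mathbb P(S_\iota)\le C_1e^{-\chi j}$ for every $\iota$.*

*Then, for all large $\ell$ and all $j\ge\sqrt\delta\,\ell$, we have $\mathbb P(\mathcal G\cap S_{\iota^\star})\le C_1e^{-\gamma j/2}$.*

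*Proof.* Assumption 2.2 and the Markov property give a constant $A\ge1$ with the following property. For $\mu\in\{\lambda,p\lambda\}$, the $\mathsf B$-reward $G$ of any fixed logged trajectory over any interval $(t,t+b]$ satisfies
$$\mathbb E[e^{\mu G}\mid\mathcal F_t,\omega]\le Ae^{b(\Lambda(\mu)+\delta)}.\tag{12}$$

Let $T_\iota$ be the total $\mathsf B$-reward of the $m$ specified chunks. On $\mathcal G$ we have $T_{\iota^\star}\ge(v-\delta)m\ell$, so
$$\mathbb P(\mathcal G\cap S_{\iota^\star})\le e^{-\lambda(v-\delta)m\ell}\sum_\iota\mathbb E\big[\mathbf 1_{S_\iota}e^{\lambda T_\iota}\big].$$
Split $T_\iota=T^-+T^0+T^+$ into the parts before, within and after the window. First integrate out $e^{\lambda T^+}$ using (12). Next, Hölder's inequality and one application of (12) per slot give
$$\mathbb E\big[\mathbf 1_{S_\iota}e^{\lambda T^0}\mid\mathcal F_{h-j}\big]\le\big(C_1e^{-\chi j}\big)^{1-1/p}\big(A^me^{j(\Lambda(p\lambda)+\delta)}\big)^{1/p}.$$
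In case (ii), $T^-=0$ and we use this inequality without conditioning. Finally, integrate out $e^{\lambda T^-}$. The result is
$$\mathbb E\big[\mathbf 1_{S_\iota}e^{\lambda T_\iota}\big]\le C_1A^{m+2}e^{m\ell(\Lambda(\lambda)+\delta)-\gamma j}.$$

There are $n^m\le e^{\theta m\ell}$ tuples, and $\theta-\lambda v+\Lambda(\lambda)=0$. Also, $A^{m+2}\le e^{\delta m\ell}$ for large $\ell$. Therefore
$$\mathbb P(\mathcal G\cap S_{\iota^\star})\le C_1e^{(\lambda+2)\delta(j+2\ell)-\gamma j}.$$
Since $\delta(j+2\ell)\le(\delta+2\sqrt\delta)j$, the claim follows from (11). □

**Step 3: Replay reproduces the logged rewards.** Let $h$ be the $j_0$-th step of a slot, with $j_0\ge\sqrt\delta\,\ell$. Let $r_h^{\rm win}$ be the winner's logged reward in $\mathsf M$. Using the hybrid rewards of $\mathsf M$, consider the chain
$$r_h^{\rm win},\quad X_h^{j_0}(\hat z),\quad X_h^{j_0+1}(\hat z),\quad\dots,\quad X_h^h(\hat z).$$

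For a fixed trajectory $i$, its logged reward and $X_h^{j_0}(z^i)$ form the pair in Definition 2.1. So case (ii) of Lemma D.1 applies to the event that the first difference exceeds $2C\rho^{j_0}$.

For a fixed tuple $\iota$, the spliced seeds in $(h-j-1,h]$ are i.i.d. with law $P$, and are independent of $\mathcal F_{h-j-1}$ and $\omega$. By (5), case (i) applies to the event $|X_h^{j+1}-X_h^j|>2C\rho^j$, with window length $j+1$ and $C_1=2Ce^\chi$.

Summing along the chain, and using that rewards lie in $[0,1]$, we obtain
$$\mathbb E\big|X_h^h(\hat z)-r_h^{\rm win}\big|\le\mathbb P(\mathcal G^c)+O\big(\rho^{j_0}+e^{-\gamma j_0/2}\big)=o(1).$$
The excluded steps make up at most a fraction $\sqrt\delta+\ell/H$ of the horizon.

On $\mathcal G$, every winner earns at least $(v-\delta)\ell$. Conversely, Jensen's inequality and (12) bound a winner's expected $\mathsf B$-reward by
$$\lambda^{-1}\log\big(nAe^{\ell(\Lambda(\lambda)+\delta)}\big)\le(v+\delta/\lambda)\ell+O(1).$$
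Hence $|\mathbb EJ_H(\hat\pi)/H-v|\le O(\sqrt\delta)+o(1)$. Letting $\delta\to0$ completes the proof. □

### D.2 Proof of Theorem 3.2

The upper bound is trivial if $v(\chi)=1$. Otherwise it follows from Theorem 2.4(a) on letting $q,\delta\to0$.

For the lower bound, first suppose that some $\theta\in(0,\chi)$ has $v(\theta)<v(\infty)$. By Lemma B.2, the supremum of $v(\theta)$ over such $\theta$ is $v(\chi)$, and Theorem 4.1 applies to each of them.

Otherwise $v(\chi)=v(0+)=\Lambda'(0)$, and we run the behavior policy. By Jensen's inequality, its average reward on $\mathsf B$ is at least $-\Lambda(-\lambda)/\lambda-o(1)$ for every $\lambda>0$. On a look-alike, it is smaller by at most $n^{-2}$. Now let $\lambda\to0$. □

### D.3 Proof of Proposition 4.2

Concavity and $v(\theta)<v(\infty)$ imply $v(\chi)<v(\theta)$. Choose $\delta>0$ such that $\bar v=v(\chi)+\delta\le v(\theta)-3\delta$, and take $t$ as in (6). Add a coordinate with $y_1=-t$ and $y_{h+1}=y_h+r_h-\bar v$. Multiply the reward by a smooth cutoff that equals 1 for $y\le0$ and 0 for $y\ge1$. By (6), this system is a look-alike, exactly as in Step 3 of Section C.

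By Step 1 of Section D.1, with probability $1-o(1)$ every selected chunk has $\mathsf B$-reward at least $(v(\theta)-\delta)\ell$. By uniform contraction, replay changes this total by at most $C/(1-\rho)$. For large $\ell$, the coordinate $y$ thus increases by at least $\delta\ell$ across each complete slot. It decreases by at most 1 per step. It therefore stays above 1 after $O(t+\ell)=o(H)$ steps, and no further reward is earned. □

## E EXTENDED PROOFS FOR SECTION 4.3

### E.1 Proof of Theorem 4.3

Let $\phi\ge0$ depend on the seeds in $(h-j,h]$ and on independent auxiliary randomness. If $j=h$, it may also depend on $s_1$. Conditional on the past, the density of these seeds under a seed policy $\pi$ is $W=\prod_{t=h-j+1}^hw_t$. Since $E_h\subseteq\{W\le\Gamma e^{\theta j}\}$,
$$\mathbb E_\pi[\phi\,\mathbf 1_{E_h}]\le\Gamma e^{\theta j}\,\mathbb E_P[\phi],\tag{13}$$
where $\mathbb E_P$ uses i.i.d. seeds.

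For $h>m$, use the held-out trajectory as the auxiliary run defining $X_h^m$. Let $\mathcal D$ consist of that trajectory and $\hat f$. Telescope from $r_h=X_h^h$ to $X_h^m$ and then to $\hat g_h$, applying (13) conditionally on $\mathcal D$. Every seed policy satisfies $\mathbb E_\pi[|r_h-\hat g_h|\mathbf 1_{E_h}\mid\mathcal D]\le\Delta_h$, where
$$\Delta_h=\sum_{j=m}^{h-1}\Big[C\rho^j+\Gamma e^{\theta(j+1)}\,\mathbb P_P\big(|X_h^{j+1}-X_h^j|>C\rho^j\mid\mathcal D\big)\Big]+\Gamma e^{\theta m}\,\mathbb E_P\big[|X_h^m-\hat g_h|\mid\mathcal D\big].$$
The quantity $\Delta_h$ does not depend on the policy, so the bound also applies to $\hat\pi$.

Under i.i.d. seeds, the true continuation of the held-out trajectory is a behavior trajectory independent of $\hat f$. The model rollout starts from the same state and satisfies
$$\|\hat s_{t+1}-s_{t+1}\|\le L\|\hat s_t-s_t\|+\|(\hat f_t-f_t)(s_t,a_t)\|.$$
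Hence $\mathbb E_P|X_h^m-\hat g_h|\le L\epsilon\sum_{i=0}^{m-2}L^i\le L^m\epsilon$. Together with (5) and the choice of $m$, this gives
$$\mathbb E\Delta_h\le\frac{C\rho^m}{1-\rho}+\frac{\Gamma Ce^\theta e^{-(\chi-\theta)m}}{1-e^{-(\chi-\theta)}}+\Gamma(e^\theta L)^m\epsilon=O(\Gamma\epsilon^\alpha).$$

Fixing $s_1$ in the densities of $\pi$ produces a policy available to the planner, with the same events $E_h$. Since $\hat g_h$ does not depend on $s_1$, averaging gives $\hat J(\pi)\le\hat J(\hat\pi)+1$. Rewards lie in $[0,1]$, so
$$J_H(\pi)\le m+U(\pi)+\hat J(\pi)+\sum_{h>m}\Delta_h,\qquad J_H(\hat\pi)\ge\hat J(\hat\pi)-\sum_{h>m}\Delta_h.$$
Subtracting and taking expectations proves the theorem. □

### E.2 Proof of Corollary 4.4

(a) At each step, let $\hat f_h$ interpolate $n-1$ logged transitions with the Lipschitz constant of $f_h$. Such an interpolant exists by Kirszbraun's extension theorem. Its error at a point is at most a constant times the distance to the nearest logged pair.

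Let $d$ be the state-action dimension. Partition the data region into $O(r^{-d})$ cells of diameter at most $r$. A fresh point falls in an empty cell with probability $O(r^{-d}/n)$, because $p(1-p)^{n-1}\le1/n$ for every $p\in[0,1]$. Taking $r=n^{-1/(d+1)}$, we may set $\epsilon\asymp n^{-1/(d+1)}$. For $n$ large enough that $\epsilon<1$, apply Theorem 4.3 with $\theta=\kappa$ and $\Gamma=1$. The expert has $U=0$, so the claim holds with $a=\alpha/(d+1)$. For smaller $n$ it is trivial.

(b) Choose $p<e^{-\chi}$ and $q<1$ with $pq\ge e^{-\kappa}$. Let $\mathsf B$ have no state, and let its behavior action be uniform on $[0,1]$. Let $\mathrm R$ be a smooth bump that equals 1 on a subinterval of length $p$ and is less than 1 elsewhere. This system is uniformly contracting. By dominated convergence,
$$\Lambda(\lambda)-\lambda=\log\int_0^1e^{\lambda(\mathrm R(a)-1)}\,da\longrightarrow\log p<-\chi\qquad(\lambda\to\infty).$$
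Hence $v(\chi)<1$.

Apply Theorem 2.4 with $\delta=\frac12(1-q)^2(1-v(\chi))$. As the expert, take the lift of the policy that adds uniform noise on $[-p/2,p/2]$ to the midpoint of the interval. Its return is $H$, its action ratio is $1/(pq)\le e^\kappa$, and its concentrability is at most $1/(pq^3)\le e^{3\kappa}$. The logged states are uniformly bounded because $\mathrm{sat}$ is bounded. Smoothness and stability follow from parts (b) and (d). By part (a), every algorithm has expected regret at least $\delta H$ on some member. Decreasing $c$ if necessary completes the proof. □
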